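# The Statistical and Computational Cost of Discovering Potential Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence confined to rare values of a variable is nearly invisible on average, and the hypercontractivity coefficient $s(X;Y)$ has been proposed as a way to discover it. We ask how well any procedure can do at this task. We test independence against $s(X;Y)\ge b$ for fixed $0<b<1$. The variables are discrete, with unknown marginals whose atoms have probability at least $1/k$ and $1/\lceil k^\mu\rceil$ respectively, where $\mu>b$ is fixed. (i) We show that the optimal number of samples is $k^{\nu_{\rm stat}+o(1)}$, where
$$\nu_{\rm stat}=\max\Big\{\tfrac{\mu+2-b}{2},\ \tfrac{2\mu+2-2b}{3},\ \tfrac{2\mu+1}{3}\Big\}.$$
(ii) We give polynomial-time tests for every exponent above $\nu_{\rm poly}=\max\{\frac{\mu+2-b}{2},\frac{2\mu+2-b}{3}\}$, which equals $\nu_{\rm stat}$ exactly when $\mu\le 2-b$. (iii) For $\mu>2+b/2$, we show that no polynomial-time test beats $\nu_{\rm poly}$, assuming the planted clique conjecture. (iv) For all $\mu>2-b$, we prove the corresponding lower bound for low-degree polynomials unconditionally.

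## 1 Introduction

Deciding whether two variables are related is among the oldest tasks in statistics. Most methods look for a relation that affects a substantial part of the population, but some important relations do not. Imagine a screen in which each cell receives one of thousands of perturbations. A few perturbations push the cell into an unusual set of states, and the rest do nothing. The average dependence between perturbation and state is tiny, although the screen was run to find exactly those few.

Kim, Gao, Kannan, Oh and Viswanath [1] call this a *potential* correlation. They measure it by the hypercontractivity coefficient [2, 3],
$$
s(X;Y)=\sup_{U-X-Y}\frac{I(U;Y)}{I(U;X)}=\sup_{r\ne p}\frac{D(rW\|q)}{D(r\|p)}. \tag{1}
$$
Here $p$ and $q$ are the marginals of $X$ and $Y$, and $W$ is the channel from $X$ to $Y$. They construct an estimator of $s$ and prove a consistency result for a fixed finite alphabet. In their simulations, thresholding the estimator often has more power than thresholding other correlation measures. This leaves open how much power is possible, and whether the maximization in (1) is a computational obstacle to attaining it.

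Independence testing on large alphabets is well understood for average dependence, following [4]. For alphabet sizes $k\le m$ and constant total variation distance, it takes $\Theta(\sqrt{km}+m^{2/3}k^{1/3})$ samples [5]. Near-optimal tests are also known for mutual information and Hellinger distance [6, 7]. All of these run in polynomial time. They do not answer our question, because a pair with $s\ge b$ can have mutual information $O(k^{-1}\log k)$. When $m=k$, the bounds of [6, 7] at that separation are $k^{2+o(1)}$. We will see that the answer is $k^{(3-b)/2+o(1)}$.

On the computational side, the information bottleneck is NP-hard to solve to inverse-polynomial accuracy [8]. This does not address a constant gap in $s$, or the number of samples. Planted clique reductions give sample or signal thresholds for submatrix and community detection [9, 10, 11], and hardness for other notions of independence [12, 13]. Our hypotheses contain no sparsity parameter. The hidden subset comes from the supremum in (1), and its hardest size turns out to be $\sqrt k$.

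The **main contributions** are as follows.

- We find the optimal sample exponent for discovering a potential correlation, for all $0<b<1$ and $\mu>b$ (Section 2.2). The lower bound applies to every procedure, including any refinement of the estimator in [1].
- We give polynomial-time tests for every exponent above $\nu_{\rm poly}$ (Sections 2.3 and 3). This is optimal when $\mu\le2-b$, in particular for alphabets of equal size.
- For $\mu>2+b/2$, we prove a matching computational lower bound under the planted clique conjecture (Section 2.4). Efficient discovery then needs polynomially more data than unrestricted discovery. A low-degree lower bound covers the whole range $\mu>2-b$.

## 2 Limits on discovering potential correlations

### 2.1 The testing problem

Fix rational constants $0<b<1$ and $\mu>b$. Let $k\to\infty$ and $m=\lceil k^\mu\rceil$. Let $\mathcal P_k$ be the set of joint distributions on $[k]\times[m]$ in which every nonzero $p(x)$ is at least $1/k$ and every nonzero $q(y)$ is at least $1/m$. Given i.i.d. samples from an unknown member of $\mathcal P_k$, we test
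$$H_0:\ X\text{ and }Y\text{ are independent}\qquad\text{against}\qquad H_1:\ s(X;Y)\ge b.$$
A test has *exponent* $\nu$ if it uses at most $\lceil k^\nu\rceil$ samples. It is *successful* if, for all large $k$, it errs with probability at most $1/3$ on every member of $\mathcal P_k$ satisfying either hypothesis.

A point mass on a value of probability $1/k$ gives a ratio of at most $\mu+o(1)$ in (1). The condition $\mu>b$ therefore lets even the rarest value of $X$ carry the correlation by itself. We do not treat $\mu\le b$.

### 2.2 The optimal exponent has three regimes

Define
$$
\nu_{\rm stat}=\max\Big\{\frac{\mu+2-b}{2},\frac{2\mu+2-2b}{3},\frac{2\mu+1}{3}\Big\},\qquad
\nu_{\rm poly}=\max\Big\{\frac{\mu+2-b}{2},\frac{2\mu+2-b}{3}\Big\}.
$$
Both exceed one. If $\mu\le2-b$, both equal $(\mu+2-b)/2$. If $\mu>2-b$, then $\nu_{\rm stat}<\nu_{\rm poly}=(2\mu+2-b)/3<\mu$.

**Theorem 1.** Let $0<b<1$ and $\mu>b$. A successful test exists with every exponent $\nu>\nu_{\rm stat}$, and with no exponent $\nu<\nu_{\rm stat}$.

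The proof is in Sections 4.2 and 4.4. The first two terms of $\nu_{\rm stat}$ come from a correlation carried by one value of $X$. The third comes from a correlation spread over $k^{1-o(1)}$ values. An estimator of $s$ that is accurate to less than $b/2$ with probability $2/3$ gives a successful test, so our lower bounds also apply to estimators.

### 2.3 Efficient tests are optimal when $Y$ has few values

**Theorem 2.** Let $0<b<1$ and $\mu>b$. For every $\nu>\nu_{\rm poly}$ there is a successful test with exponent $\nu$ that runs in time $k^{C}$, where $C$ depends only on $b,\mu,\nu$.

The test is described in Section 3 and analyzed in Section 4.3.

### 2.4 Efficient tests need more samples when $Y$ has many values

We use the standard hardness assumption.

**Planted clique conjecture.** For every fixed $0<\varepsilon<1/2$, no randomized polynomial-time algorithm distinguishes, with error tending to zero, the graph $G(N,1/2)$ from the same graph with a clique planted on $\lfloor N^{1/2-\varepsilon}\rfloor$ random vertices.

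**Theorem 3.** Let $0<b<1$ and $\mu>2+b/2$. Under the planted clique conjecture, no polynomial-time test with exponent $\nu<\nu_{\rm poly}$ is successful.

The proof is in Section 4.5.

**Example 1.** Take $b=1/2$ and $m=k^3$. Without a time limit, $k^{7/3+o(1)}$ samples are necessary and sufficient. This is also the cost of detecting a constant total variation distance from independence [5]. Under the conjecture, the optimal polynomial-time exponent is $5/2$. In this example, the extra cost of looking for a potential correlation is entirely computational, at the level of exponents.

We have no reduction for $2-b<\mu\le2+b/2$, but we can rule out low-degree polynomials there. A *Poisson table* with intensity $\Lambda$ has independent entries ${\rm Poi}(\Lambda_{xy})$. It records ${\rm Poi}(|\Lambda|)$ samples from $\Lambda/|\Lambda|$, where $|\Lambda|=\sum_{x,y}\Lambda_{xy}$. Its *fingerprint* lists, for each nonzero count vector, the number of columns equal to that vector.

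**Theorem 4.** Let $0<b<1$, $\mu>2-b$ and $1<\nu<\nu_{\rm poly}$. There are a constant $c>0$ and two priors on $\Lambda$, indexed by $i=0,1$, with the following properties. Under prior $i$, with probability tending to one, $|\Lambda|=(1+o(1))k^\nu$ and $\Lambda/|\Lambda|$ is a member of $\mathcal P_{2k}$ satisfying $H_i$. Uniformly over polynomials $f$ of degree at most $k^c$ in the fingerprint,
$$|\mathsf E_1f-\mathsf E_0f|\le o(1)\sqrt{{\rm Var}_0f}.$$

The proof, in Section 4.6, uses the orthogonal polynomial method [14]. A related bound for planted dense subgraphs appears in [15].

### 2.5 A large coefficient is explained by one pair of events

Our tests do not solve the optimization in (1). They use the following consequence of $H_1$. Write $W_x$ for the law of $Y$ given $X=x$, and $W_A$ for its law given $X\in A$.

**Proposition 1.** Fix $0<b<1$ and $c>0$, and let $k$ be large. If every atom of $p$ is at least $1/k$ and $s(X;Y)\ge b$, then there are sets $A,B$ with $p(A)>0$ such that
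$$W_x(B)\ge q(B)+k^{-c}\quad\text{for all }x\in A,\qquad q(B)\le k^c\,p(A)^b.$$

The proof is in Section 4.1.

## 3 Tests for potential correlation from samples

Choose a rational $\gamma>0$ such that $1+\gamma$ lies strictly between the relevant exponent ($\nu_{\rm stat}$ or $\nu_{\rm poly}$) and $\nu$. Put
$$d=k^\gamma,\qquad \kappa=\min\{1+\gamma,\mu\},\qquad N=k^\kappa,\qquad \lambda_0=d^2/N,\qquad \ell=\log^2k.$$
If $\mu>2-b$, we take $1+\gamma<\mu$, so that $N=kd$. If $\mu\le2-b$, we take $\gamma$ close enough to $(\mu-b)/2$ that $2\gamma<\mu$ and $\gamma<1$, so that $\lambda_0<1$.

**Preprocessing:** We first even out the marginals, using the splitting idea of [5].

1. Draw ${\rm Poi}(kd)$ samples. If $x$ appears $n_x$ times, create $\lceil2n_x/d\rceil$ *rows* for $x$.
2. Draw ${\rm Poi}(N)$ further samples. If $y$ appears $n_y$ times, create $1+n_y$ *columns* for $y$. Replace each later occurrence of $y$ by a uniformly chosen one of its columns. Let $q$ now denote the resulting marginal, and $W_i$ the resulting conditional law for row $i$.
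3. For each row $i$, collect ${\rm Poi}(d)$ fresh samples having the corresponding value of $X$, and let $C_i$ be their vector of column counts. Form $\widetilde C_i$ in the same way from a separate stream of samples, ignoring $X$.

Put $V_i=C_i-\widetilde C_i$. Repeat step 3 to obtain independent copies $V_i'$.

**Collision statistics:** For a set $S$ of rows, let
$$V_S=\sum_{i\in S}V_i,\qquad V'_S=\sum_{i\in S}V'_i,\qquad Z_S=\langle V_S,V_S'\rangle .$$
This is a quadratic statistic of the kind used in closeness testing [16]. The *scan test*, modeled on submatrix detection [17], rejects $H_0$ if some nonempty $S$ satisfies
$$Z_S>\ell^2|S|\big(1+\sqrt{|S|\lambda_0}\big). \tag{2}$$

**Small configurations:** View the samples in the vectors $C_i$ as edges of a bipartite multigraph between rows and columns. If an edge set $F$ touches $r(F)$ rows and $c(F)$ columns, define
$$\Phi(F)=r(F)+\kappa\,c(F)-(\kappa-\gamma)|F|.$$
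Call $F$ *dense* if $\Phi(F)\le-1$.

**The polynomial-time test:** Reject $H_0$ if any of the following holds.

- (a) $\sum_iZ_{\{i\}}>\ell(1+\sqrt{k\lambda_0})$.
- (b) $\lambda_0\ge1$, and (2) holds for a singleton $S$.
- (c) $\lambda_0<1$, and there is a dense set with at most $K$ edges.

The constant $K$ is given by Lemma 3 below. Condition (c) is checked by enumeration.

## 4 Proofs

Logarithms are natural. "With high probability" means with probability $1-o(1)$, uniformly over the distributions under consideration.

### 4.1 Proof of Proposition 1

We may assume $c<b$. Put $b_1=b-c/4$ and $\eta=k^{-c/4}$. It suffices to find $A_0,B$ with
$$W_{A_0}(B)>q(B)+\eta,\qquad q(B)\le p(A_0)^{b_1}/\eta. \tag{3}$$
Indeed, $A=\{x\in A_0:W_x(B)\ge q(B)+\eta/2\}$ then has $p(A)\ge\eta p(A_0)/2$. Since $p(A)\ge1/k$, we get $q(B)\le2k^{3c/4}p(A)^b$.

Suppose that no pair satisfies (3). We show that $s(X;Y)<b$.

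*Indicators.* Let $p(A)=\delta>0$ and $L_A=W_A/q\le1/\delta$. The set $B=\{L_A>2\delta^{-b_1}\}$ has $q(B)\le\delta^{b_1}W_A(B)/2$. Since (3) fails,
$$W_A(L_A>2\delta^{-b_1})\le2\eta. \tag{4}$$
Put $\eta_1=\eta^{1-b_1}$. We claim that
$$\mathsf E_q(L_A-1)^2\le4\eta_1/\delta. \tag{5}$$
If $\delta^{b_1}\ge\eta$, every $B$ meets the second condition in (3). Then $\mathsf E_q|L_A-1|\le2\eta$, and (5) follows from $|L_A-1|\le1/\delta$. Otherwise $\delta<\eta$, and (4) gives $\mathsf E_qL_A^2\le2\delta^{-b_1}+2\eta/\delta\le4\eta_1/\delta$.

*An $L^2$ bound.* Let $Tu=\mathsf E[u(X)|Y]$. Then $T1_A=\delta L_A$, so $\|T1_A-\delta\|_2\le2\sqrt{\eta_1\delta}$. We pass to general functions through level sets, as in converses to the expander mixing lemma [18]. If $u\ge0$ and $\|u\|_2=1$, then $u\le\sqrt k$ and $p(u>t)\le\min\{1,t^{-2}\}$. Hence
$$\|Tu-\mathsf Eu\|_2\le2\sqrt{\eta_1}\int_0^{\sqrt k}\min\{1,1/t\}\,dt.$$
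Splitting into positive and negative parts gives, for every $u$,
$$\|Tu-\mathsf Eu\|_2\le\rho\|u\|_2,\qquad \rho=4\sqrt{\eta_1}(1+\log k). \tag{6}$$

*The bounded part of a density.* Let $f=r/p\le k$ and $\varphi(u)=u\log u-u+1$. Then $D:=D(r\|p)=\mathsf E\varphi(f)$ and $D(rW\|q)=\mathsf E\varphi(Tf)$. Set
$$M=\eta_1^{-1/2},\quad f_1=\min\{f,M\},\quad f_2=f-f_1,\quad \tau=\mathsf Ef_2\le1,\quad A_t=\{f>t\},\quad\delta_t=p(A_t).$$
Since $\varphi'=\log$,
$$D=\mathsf E\varphi(f_1)+\int_M^k\delta_t\log t\,dt. \tag{7}$$
Thus $\tau\le D/\log M$. Also $\mathsf E(f_1-1)^2\le2MD$, because $\varphi''\ge1/M$ on $(0,M]$. As $M$ is a positive power of $k$ and $M\rho^2\to0$, (6) gives
$$\mathsf E(Tf_1-1)^2\le\tau^2+2M\rho^2D=o(1)D. \tag{8}$$

*The unbounded part.* Let $\psi(u)=u\log(1+u)$, which is convex. If $\tau>0$, then $g(t)=\delta_t/\tau$ is a probability density on $[M,k]$, and $Tf_2=\int g(t)\,\tau L_{A_t}\,dt$. Integrals here are over $\{g>0\}$. By Jensen's inequality and (4),
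$$\mathsf E\psi(Tf_2)\le\int\delta_t\big[\log(1+2\tau\delta_t^{-b_1})+2\eta\log(1+k)\big]dt.$$
Since $\tau\le\tau^{b_1}$, the first logarithm is at most $\log3+b_1\log(1+1/g(t))$. Jensen's inequality also gives
$$\int g(t)\log\frac{1+1/g(t)}t\,dt\le\log\int\frac{g(t)+1}t\,dt\le\log(1+\log k).$$
Combining these bounds with (7),
$$\mathsf E\psi(Tf_2)\le b_1D+O(\tau\log\log k)\le(b_1+o(1))D. \tag{9}$$
The final bound is trivial if $\tau=0$.

*Combining the parts.* For $a,u\ge0$ with $a+u>0$, and $\theta>0$,
$$
\varphi(a+u)\le\varphi(a)+u\log(a+u)\le(a-1)^2+\psi(u)+\frac{u|a-1|}{1+u}\le(1+\theta)\psi(u)+(1+\theta^{-1})(a-1)^2 .
$$
The last step uses $u^2/(1+u)^2\le\psi(u)$. The resulting bound also holds at $a=u=0$. Apply it with $a=Tf_1$ and $u=Tf_2$. By (8) and (9), $D(rW\|q)\le((1+\theta)b_1+o(1))D$, uniformly in $r$. For small fixed $\theta$ this gives $s(X;Y)<b$. ∎

### 4.2 Proof of Theorem 1: the upper bound

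*The effect of preprocessing.* Each nonzero $kd\,p(x)$ is at least $k^\gamma$. By Chernoff bounds, with high probability every $x$ receives between $kp(x)$ and $5kp(x)$ rows, and the whole procedure consumes $O(kd)=o(k^\nu)$ samples. We may therefore analyze it with an unlimited supply.

With high probability, there are $k^{O(1)}$ columns, and $n_y\ge Nq(y)/2$ for every original $y$ with $Nq(y)>\ell$. After splitting we then have
$$\|q\|_\infty\le\ell/N. \tag{10}$$

Under $H_1$, apply Proposition 1 with a small constant $c<\gamma$. The expected number of columns created for its set $B$ is $|B|+Nq(B)\le2mq(B)$. By Markov's inequality, with high probability we obtain a set $A$ of $a\le k$ rows and a set $B$ of columns such that
$$W_i(B)\ge q(B)+\eta\quad(i\in A),\qquad |B|\le m_B:=k^{\mu+2c}(a/k)^b,\qquad\eta:=k^{-c}. \tag{11}$$
Here $a=\lceil kp(A)\rceil$ for the original set $A$.

Condition on an outcome of steps 1 and 2 with these properties. The entries of $C_i$ and $\widetilde C_i$ are then independent Poisson variables with means $dW_i(y)$ and $dq(y)$. Define
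$$\lambda_1=\eta^2d^2/m_B=k^{2\gamma-\mu-4c}(k/a)^b.$$
From now on, $\|\cdot\|$ is the Euclidean norm. By Cauchy–Schwarz on $B$,
$$\Big\|d\sum_{i\in S}(W_i-q)\Big\|^2\ge|S|^2\lambda_1\qquad\text{for }S\subseteq A. \tag{12}$$

**Lemma 1.** Let $V,V'$ be independent vectors with independent coordinates distributed as ${\rm Poi}(u(y))-{\rm Poi}(u_0(y))$, and let $z=\|u-u_0\|^2$. If $z=0$, then $\langle V,V'\rangle$ has mean zero and variance $4\|u_0\|^2$. If $z/(1+\|u_0\|)\to\infty$, then $\langle V,V'\rangle\ge z/2$ with high probability.

**Lemma 2.** If $N=kd$ and $H_0$ holds, then with high probability no set $S$ satisfies (2).

The case $\mu\le2-b$ of Theorem 1 follows from Theorem 2. Let $\mu>2-b$, so that $N=kd$, and use the scan test. Lemma 2 handles $H_0$. Under $H_1$, since $1\le a\le k$,
$$a\lambda_1\ge k^{2\gamma+b-\mu-4c},\qquad \frac{a\lambda_1^2}{\lambda_0}=k^{3\gamma+1-2\mu+2b-8c}a^{1-2b}\ge k^{3\gamma+1-2\mu+\min\{2b,1\}-8c}.$$
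Both final exponents are positive for small $c$, because $1+\gamma>\nu_{\rm stat}$. So $a^2\lambda_1$ exceeds $a(1+\sqrt{a\lambda_0})$ by a power of $k$. Apply Lemma 1 to $V_A$, using (12) and $\|u_0\|=ad\|q\|\le a\sqrt{\ell\lambda_0}$. With high probability, $S=A$ satisfies (2). ∎

#### 4.2.1 Proof of Lemma 1

The mean is $z$. The variance is
$$\sum_y\big[(u+u_0)^2+2(u+u_0)(u-u_0)^2\big](y)\le\|u+u_0\|^2+2\|u+u_0\|z,$$
and $\|u+u_0\|\le\sqrt z+2\|u_0\|$. The first claim follows from the exact formula, and the second from Chebyshev's inequality. ∎

#### 4.2.2 Proof of Lemma 2

By (10), each coordinate of $\sum_i(C_i+\widetilde C_i)$ has mean at most $10\ell$. With high probability all these coordinates are at most $20\ell$, and each $C_i+\widetilde C_i$ has total at most $4d$. On this event, for every $S$,
$$\|V_S\|_\infty\le20\ell,\qquad\|V_S\|^2\le80\ell|S|d.$$
Condition on the $C_i$ and $\widetilde C_i$, and set $1/t=20\ell(1+\sqrt{|S|\lambda_0})$. Since $\cosh u-1\le u^2$ for $|u|\le1$,
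$$\log\mathsf Ee^{tZ_S}=\sum_y2|S|dq(y)\big(\cosh(tV_S(y))-1\big)\le160t^2\ell^2|S|^2\lambda_0\le|S|.$$
So (2) has probability at most $\exp(|S|(1-\ell/20))$. A union bound over the at most $(5k)^j$ sets of each size $j$ completes the proof. ∎

### 4.3 Proof of Theorem 2

We keep the notation of Section 4.2.

*Under $H_0$.* Apply Lemma 1 to the concatenation of the $V_i$. The statistic in (a) has mean zero and variance at most $20k\ell\lambda_0$, so (a) has probability $o(1)$. If $\lambda_0\ge1$, then $N=kd$ by our choice of $\gamma$, and Lemma 2 handles (b).

For (c), fix an isomorphism type $F$ with at most $K$ edges. By (10), $\sum_yq(y)^j\le(\ell/N)^{j-1}$. The Poisson factorial moment formula therefore bounds the expected number of copies of $F$ by
$$(5k)^{r(F)}d^{|F|}(\ell/N)^{|F|-c(F)}=k^{\Phi(F)+o(1)}.$$
There are boundedly many types, so (c) has probability $o(1)$.

*Under $H_1$.* The condition $1+\gamma>\nu_{\rm poly}$ gives $2\gamma+\kappa-2\mu+b>0$ for both possible values of $\kappa$. It also gives $\lambda_0\ge k^{2\gamma-\mu}\ge k^{-b}$. Hence there is $\varepsilon=\varepsilon(b,\mu,\gamma)>0$ such that, for small $c$,
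$$\lambda_1\ge k^\varepsilon\sqrt{\lambda_0}\,(\sqrt k/a)^b. \tag{13}$$
There are three cases.

- If $a\ge\sqrt k$, then $a\lambda_1\ge k^\varepsilon\sqrt{k\lambda_0}$ and $k\lambda_0\ge1$. For the concatenated vectors, (12) gives $z\ge a\lambda_1$. Lemma 1 shows that (a) holds with high probability.
- If $a<\sqrt k$ and $\lambda_0\ge1$, then $\lambda_1\ge k^\varepsilon\sqrt{\lambda_0}$. Lemma 1, applied to one row of $A$, gives (b).
- If $a<\sqrt k$ and $\lambda_0<1$, write $\lambda_0=k^{-\theta}$, where $\theta=\kappa-2\gamma\in(0,b]$. Replacing $b$ by $\theta$ in (13) gives $\lambda_1\ge k^\varepsilon a^{-\theta}$. The next lemma gives (c).

**Lemma 3.** Suppose that (11) holds, $\theta=\kappa-2\gamma\in(0,1)$ and $\lambda_1\ge k^\varepsilon a^{-\theta}$. With high probability there is a dense set with at most $K$ edges, where $K$ depends only on $\kappa,\gamma,\varepsilon$.

This proves Theorem 2. ∎

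#### 4.3.1 Proof of Lemma 3

We use the caterpillars of the log-density method [19], and the gluing of rooted trees along their leaves from [20, 21].

Fix an integer $t\ge(3+\kappa)/\theta$. Each of the following is already a dense set with at most $2t$ edges:

- $t$ parallel edges;
- one row joined by double edges to $t$ columns;
- two rows with $t$ common columns.

We only need to handle outcomes in which none of these occurs.

*Step 1: a subgraph with large degrees.* The number $n_y$ of edges from $A$ to a column $y\in B$ is Poisson. Its mean $\Lambda_y$ satisfies $\sum_{y\in B}\Lambda_y\ge ad\eta$. By Cauchy–Schwarz,
$$\mathsf E\sum_{y\in B}n_y1\{n_y\ge2\}=\sum_{y\in B}\Lambda_y(1-e^{-\Lambda_y})\ge\sum_{y\in B}\frac{\Lambda_y^2}{1+\Lambda_y}\ge E_0:=\frac{(ad\eta)^2}{m_B+ad\eta}.$$
We have $E_0/a\ge\frac12\min\{a\lambda_1,d\eta\}\to\infty$. The variance of $n_y1\{n_y\ge2\}$ is at most $2\Lambda_y^2$ when $\Lambda_y\le1$, and at most $2\Lambda_y+\frac12$ otherwise. It is thus at most five times the mean. So the sum is at least $3E_0/4$ with high probability.

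Keep only the edges counted by this sum. Delete those having a parallel edge, and then delete any column left with one edge. This removes at most $(t^2+t)a=o(E_0)$ edges. We obtain a simple graph with $E\ge E_0/2$ edges and at most $\min\{E/2,m_B\}$ nonisolated columns.

Now repeatedly delete rows of degree below $D_r=E/(4a)$ and columns of degree below $D_c=\max\{2,E/(2m_B)\}$. Row deletions remove at most $E/4$ edges, and column deletions at most $E/2$. A nonempty graph $G$ remains, with minimum degrees at least $D_r\to\infty$ and $D_c$.

Put $z=ad\eta/m_B$. Then $D_r\ge a\lambda_1/(8(1+z))$ and $D_c\ge\max\{2,z^2/(4(1+z))\}\ge(1+z)/16$. Therefore
$$D_rD_c\ge a\lambda_1/128. \tag{14}$$

*Step 2: many trees with the same leaves.* Put $g=(1+\varepsilon/2)/\theta>1$ and fix an integer $h>4/\varepsilon$. Form a tree from a path $v_0,\dots,v_{h+1}$ by attaching $\lceil j(g-1)\rceil-\lceil(j-1)(g-1)\rceil$ leaves to $v_j$, for $1\le j\le h$. It has $f$ edges, where $h\le f\le gh+2$, and $f+1-h$ leaves.

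A run of $j$ consecutive internal vertices touches at least $(j+1)+j(g-1)-1=gj$ edges. Different maximal runs touch disjoint edges. So every set $I$ of internal vertices touches at least $g|I|$ edges.

A *copy* of the tree maps its vertices to distinct rows and its edges to distinct columns, so that each such column is adjacent in $G$ to the images of both endpoints. Fix the image of $v_0$ and build a copy one tree edge at a time. From an embedded row, choose a column adjacent to no other embedded row. There are at least $D_r-tf\ge D_r/2$ choices, and none has been used before. Then choose another neighbor of that column, in at least $D_c/2$ ways.

By (14), there are at least $(a\lambda_1/512)^f$ copies. The other leaves can be placed in at most $a^{f-h}$ ways. Hence some family of copies agrees on all leaves and has size at least
$$a^h(\lambda_1/512)^f\ge512^{-f}k^{\varepsilon f}a^{h-\theta f}\ge512^{-f}k^{\varepsilon h/2-2}\to\infty.$$

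*Step 3: gluing.* Start with the edge set $F$ of one copy in this family, so that $\Phi(F)\le f+1$. While $|F|$ is bounded, the family contains a copy that is not contained in $F$. Add it to $F$, and let $I$ be the set of internal vertices that it maps to new rows.

The number of rows increases by $|I|$. At least $\max\{1,g|I|\}$ tree edges bring a new graph edge. Each of these changes $\kappa c(F)-(\kappa-\gamma)|F|$ by $-\theta$ if its column is new, and by at most $-(\kappa-\gamma)<-\theta$ otherwise. So $\Phi$ changes by at most
$$|I|-\theta\max\{1,g|I|\}\le-\min\{\theta,\varepsilon/2\}.$$
After a bounded number of steps, $F$ is dense. ∎

### 4.4 Proof of Theorem 1: the lower bound

Suppose a successful test has exponent $\nu_0<\nu_{\rm stat}$. Choose $\nu$ with $\max\{1,\nu_0\}<\nu<\nu_{\rm stat}$, and put $n=k^\nu$. Run the test for $\mathcal P_{2k}$ on about $\log^2k$ independent batches and take a majority vote. This *amplified test* uses at most $n/2$ samples and has error $k^{-\omega(1)}$. We construct members of $\mathcal P_{2k}$, with $k$ rows, that it cannot distinguish. Throughout, $b'\in(b,\min\{1,\mu\})$ is sufficiently close to $b$.

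*The first term.* Suppose $\nu<(\mu+2-b)/2$. Under the null, $X$ and $Y$ are independent and uniform on $[k]$ and $[M]$, where $M=\lfloor m/2\rfloor$. Under the alternative, change $W_1$ to the uniform law on a random set $B$ of size $\lceil Mk^{-b'}\rceil$. Both distributions lie in $\mathcal P_{2k}$. Since $q(B)\le3k^{-b'}$, the point mass at $x=1$ shows that $s\ge b'-o(1)$.

Under either hypothesis, two samples in row 1 share a value of $Y$ with probability at most $n^2/(k^2|B|)=o(1)$. Given the values of $X$ and no such repetition, the two sample laws agree after averaging over $B$. This is a contradiction.

The other two terms matter only when $\mu>2-b$, so assume from now on that $1<\nu<\mu$.

*Random tables.* As in [5], we hide informative light columns among uninformative heavy ones. Let $A\subset[k]$ have size $a=\delta k$, where $\delta\to0$. Put
$$M=\frac m2,\quad v=\frac nM,\quad H=\frac n{\log k},\quad R=\delta^{-b'},\quad\omega=vR,$$
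$$\sigma=\frac{n^2\omega^2}{Hk^2}=k^{3\nu-2\mu-2+o(1)}\delta^{-2b'}. \tag{15}$$
Let $w$ equal $R-1$ with probability $1/R$, and $-1$ otherwise. Then $\mathsf Ew=0$, $\mathsf Ew^2=R-1$ and $\mathsf Ew^3=(R-1)(R-2)$.

A column has *type* $(u,u')$ if its intensity is $u/k$ in each row of $A$ and $u'/k$ in each other row. Both priors contain ${\rm Poi}(eH)$ heavy columns of type $(1,1)$ and ${\rm Poi}(M)$ light columns. Under the null, every light column has type $(v,v)$. Under the alternative, $A$ is uniformly random, and each light column draws its own $w$ and has type
$$\big(v(1+(1-\delta)w),\ v(1-\delta w)\big).$$

The expected number of columns of each type tends to infinity, so all these numbers concentrate. With high probability there are at most $m$ columns, every row has total intensity $(1+o(1))n/k$, and every column has total intensity at least $v$. The normalized table then belongs to $\mathcal P_{2k}$, and under the null it is a product distribution.

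Under the alternative, let $B$ consist of the columns with $w=R-1$. With high probability, $p(A)\sim\delta$, $W_A(B)=1-o(1)$ and $q(B)\sim\delta^{b'}$. Taking $r=p(\cdot|A)$ in (1) and applying data processing,
$$s(X;Y)\ge\frac{W_A(B)\log(1/q(B))-\log2}{\log(1/p(A))}=b'-o(1)>b. \tag{16}$$

*Words.* Draw the Poisson table. For each nonempty column, list the rows of its samples in random order. This gives a *word* $\mathbf x=(x_1,\dots,x_j)\in[k]^j$. Column $y$ produces $\mathbf x$ with probability
$$\frac1{j!}\exp\Big(-\sum_x\Lambda_{xy}\Big)\prod_{l=1}^j\Lambda_{x_ly}. \tag{17}$$
Given $A$, the numbers of occurrences of the different words are independent Poisson variables, by thinning. Assigning distinct random labels in $[m]$ to the words and shuffling recovers ${\rm Poi}(|\Lambda|)$ i.i.d. samples from the normalized table, with its columns randomly labeled. The amplified test would therefore distinguish the two laws of the word counts with error $o(1)$.

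Let $\pi_0(\mathbf x)$ and $\pi_A(\mathbf x)$ be the mean word counts, and let $\mathcal L_A$ be the likelihood ratio. For independent Poisson variables,
$$\mathsf E_0[\mathcal L_A\mathcal L_{A'}]=e^{\mathcal K(A,A')},\qquad \mathcal K(A,A')=\sum_{\mathbf x}\frac{(\pi_A-\pi_0)(\pi_{A'}-\pi_0)}{\pi_0}(\mathbf x).$$

**Lemma 4.** With $\Delta=|A\cap A'|-a^2/k$, we have $0\le\mathcal K(A,A')\le2\sigma\Delta^2e^{\sigma|\Delta|}$.

It suffices to show that $\mathsf Ee^{\mathcal K}\to1$ for independent uniform $A,A'$. The $\chi^2$ divergence between the two laws then tends to zero, which is a contradiction.

*The second term.* If $\nu<(2\mu+2-2b)/3$, take $a=1$. Then $|\Delta|\le1$, and $\sigma\to0$ by (15).

*The third term.* If $\nu<(2\mu+1)/3$, take $a=\lfloor k^{1-\varepsilon}\rfloor$ with $\varepsilon$ small. Then $\sigma k\to0$, so $\mathcal K\le6\sigma\Delta^2$. Hoeffding's inequality for sampling without replacement [22] gives $\mathsf P(|\Delta|>t)\le2e^{-2t^2/k}$. Hence $\mathsf Ee^{6\sigma\Delta^2}\to1$. ∎

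#### 4.4.1 Proof of Lemma 4

Let $\chi=1_A-\delta$ and $\chi'=1_{A'}-\delta$. By (17),
$$\pi_0(\mathbf x)=\frac{H+Me^{-v}v^j}{j!\,k^j},\qquad (\pi_A-\pi_0)(\mathbf x)=\frac{Me^{-v}v^j}{j!\,k^j}\Big(\mathsf E\prod_{l=1}^j(1+w\chi(x_l))-1\Big).$$
Over a uniform row, $\chi$ and $\chi'$ have mean zero, and $\chi\chi'$ has mean $\Delta/k$. With $w'$ an independent copy of $w$,
$$\mathcal K=\sum_{j\ge1}\frac{(Me^{-v}v^j)^2}{j!\,(H+Me^{-v}v^j)}\Big[\mathsf E\big(1+ww'\Delta/k\big)^j-1\Big].$$
The variable $1+ww'\Delta/k$ has mean one. It is nonnegative, being the row average of $(1+w\chi)(1+w'\chi')$. So each bracket is nonnegative by Jensen's inequality. Using $e^u-1-u\le u^2e^{|u|}/2$, we obtain
$$\mathcal K\le\frac{M^2e^{v^2}}H\big(\mathsf Ee^{v^2ww'\Delta/k}-1\big)\le2\sigma\Delta^2e^{\omega^2|\Delta|/k}.$$
Finally, $\omega^2/k\le\sigma$ because $H\le n$ and $k\le n$. ∎

### 4.5 Proof of Theorem 3

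A graph carries information only about pairs of rows, whereas a column can contain three or more. We first modify the random tables so that only pairs carry appreciable information. We then generate the words from a graph.

Suppose a polynomial-time successful test has exponent $\nu_0<\nu_{\rm poly}$. Since $\mu>2+b/2$, we have $\nu_{\rm poly}>2$. Choose a rational $\nu$ with $\max\{2,\nu_0\}<\nu<\nu_{\rm poly}$, and form the amplified test of Section 4.4. Use the notation of (15), with
$$a=\lfloor(k+1)^{1/2-\varepsilon}\rfloor-1.$$
For small rational $\varepsilon$ and $b'-b$, we have $\sigma=k^{-\Omega(1)}$. Since $n\ge k^2$, we also have $\omega^2\le\sigma$. Fix an integer $L$ such that $\omega^{2L}\le k^{-2}$ for large $k$.

*Step 1: canceling third moments.* Let $\xi$ equal $1$ with probability $1/3$ and $-1/2$ otherwise. Then $\mathsf E\xi=0$ and $\mathsf E\xi^3=1/4$. Define $(v_0,w_0,M_0)=(v,w,M)$ and, for $1\le l\le L$,
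$$v_l=v+l\omega\log k,\qquad w_l=(-1)^l\xi,\qquad M_l=4\binom Ll\frac{Mv^3\,\mathsf Ew^3}{v_l^3}.$$
Under the alternative, for each $0\le l\le L$ and each value $z$ of $w_l$, include a Poisson number of columns of type $(v_l(1+z),v_l)$, with mean
$$M_l\,\mathsf P(w_l=z)\,e^{v_l(1+\delta z)}.$$
Under the null, keep the same $M_l$ and replace every $w_l$ by zero. In both cases add ${\rm Poi}(eH)$ heavy columns.

All $v_l$ and $|v_lw_l|$ are at most $\bar\omega:=(L+1)\omega\log k=k^{-\Omega(1)}$. In particular, the exponential factors are $1+o(1)$. Since $Mv^3\mathsf Ew^3\sim n\omega^2$, for $l\ge1$ we have
$$M_l=\Theta\Big(\frac{n}{\omega\log^3k}\Big)=o(M),\qquad M_lv_l=o(n),\qquad M_lv_l^2=o(n\omega). \tag{18}$$
So the new columns carry a vanishing fraction of the intensity of each row. With high probability there are at most $m$ columns, every row has intensity $(1+o(1))n/k$, and every column has intensity at least $(1-\delta)v$. The normalized table thus lies in $\mathcal P_{2k}$.

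Under the alternative, (16) holds with $B$ the set of columns having $l=0$ and $z=R-1$. Under the null, the table is a product distribution. All its Poisson column counts have polynomially large means, so it lies in $\mathcal P_{2k}$ and supplies at least $n/2$ samples with probability $1-k^{-\omega(1)}$.

Suppose a word of length $j$ has $i$ letters in $A$. The exponential factors cancel those in (17), and each $w_l$ has mean zero. Hence
$$\pi_0(\mathbf x)=\frac{H+\sum_lM_lv_l^j}{j!\,k^j},\qquad\pi_A(\mathbf x)=\pi_0(\mathbf x)+\frac1{j!\,k^j}\sum_{r=2}^j\binom irS_{j,r},$$
where $S_{j,r}=\sum_lM_lv_l^j\,\mathsf Ew_l^r$. By (18),
$$S_{2,2}\le2n\omega,\qquad|S_{j,r}|\le\bar\omega^{j-2}S_{2,2}\quad(2\le r\le j). \tag{19}$$
An $L$-th finite difference annihilates polynomials of degree below $L$. Therefore
$$S_{j,3}=Mv^3\,\mathsf Ew^3\sum_{l=0}^L(-1)^l\binom Llv_l^{j-3}=0\qquad(3\le j<L+3). \tag{20}$$

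*Step 2: only pairs matter.* Define
$$\widetilde\pi_A(\mathbf x)=\pi_0(\mathbf x)+\binom i2\frac{S_{j,2}}{j!\,k^j}\ \ge\ \frac H{j!\,k^j}.$$
The KL divergence from the Poisson word counts with means $\pi_A$ to those with means $\widetilde\pi_A$ is at most
$$\sum_{\mathbf x}\frac{(\pi_A-\widetilde\pi_A)^2}{\widetilde\pi_A}\le\frac1H\sum_{j\ge3}\frac1{j!}\,\mathsf E\Big(\sum_{r=3}^j\binom irS_{j,r}\Big)^2,\qquad i\sim{\rm Bin}(j,\delta).$$
The variable $\binom ir$ is a sum of $\binom jr$ indicators, each of probability $\delta^r$. Its $L^2$ norm is thus at most $\binom jr\delta^{r/2}$. By (19) and (20), the inner sum has $L^2$ norm at most $2^jS_{2,2}(\delta^{3/2}\bar\omega^L+\delta^2)$. Since $\delta\le k^{-1/2}$, the divergence is
$$O\big(\sigma k^2(\delta^3\bar\omega^{2L}+\delta^4)\big)=O(\sigma)=o(1). \tag{21}$$

*Step 3: from a graph to Poisson pairs.* Take a graph on $k+1$ vertices, choose a vertex $u$, and identify the other vertices with $[k]$. Give each pair $\{x,x'\}$ of distinct rows its adjacency bit. Give the diagonal pair $(x,x)$ the adjacency bit of $x$ and $u$.

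Without a planted clique, these bits are independent and fair. If $u$ belongs to a planted clique $A\cup\{u\}$, they equal one within $A$ and are independent and fair elsewhere.

Set
$$\beta_0=\frac H{2k^2},\qquad\beta_1=\frac1{k^2}\sum_{j\ge2}\frac{S_{j,2}}{2(j-2)!}.$$
Then $\beta_0=k^{\Omega(1)}$ because $\nu>2$, and $\beta_1^2/\beta_0=O(\sigma)$ by (19).

We convert bits to counts with a rejection kernel, as in [9, 10, 11]. Let $(\beta,\beta')$ be $(\beta_0,\beta_1)$ on the diagonal and $(2\beta_0,2\beta_1)$ off it. Let $Q_0={\rm Poi}(\beta)$ and $Q_1={\rm Poi}(\beta+\beta')$. Then
$$\log\frac{Q_1(t)}{Q_0(t)}\le\frac{\beta'}\beta(t-\beta)\le\frac13\qquad\text{for }t\le\beta+\frac\beta{3\beta'}.$$
The cutoff lies $k^{\Omega(1)}$ standard deviations above the mean of $Q_1$, so it is exceeded with probability $k^{-\omega(1)}$. Let $Q_1'$ be $Q_1$ conditioned on not exceeding it. Then $Q_1'\le2Q_0$.

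Map the bit one to a draw from $Q_1'$, and the bit zero to a draw from $2Q_0-Q_1'$. A fair bit produces exactly $Q_0$. Make that many copies of the pair, and orient each off-diagonal copy at random.

Without a clique, ordered pairs now have independent ${\rm Poi}(\beta_0)$ counts. If $u$ is in the clique, their law is within total variation $k^{-\omega(1)}$ of independent counts ${\rm Poi}(\beta_0+\beta_11\{x,x'\in A\})$.

*Step 4: from pairs to words.* Independently for each ordered pair produced, choose a length $j\ge2$ with probability
$$t_j=\frac{S_{j,2}}{2(j-2)!\,k^2\beta_1}.$$
Place the pair, in order, at two uniformly chosen positions. Fill the other positions with independent uniform rows. Starting from the Poisson pair counts of Step 3, this gives independent Poisson word counts with means
$$\frac{t_j}{\binom j2k^{j-2}}\Big[\binom j2\beta_0+\binom i2\beta_1\Big]=\frac{Ht_j}{2k^j}+\binom i2\frac{S_{j,2}}{j!\,k^j}.$$
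The second term is absent when there is no clique.

By (19), $t_j\le\bar\omega^{j-2}/(j-2)!\le2/j!$ once $\bar\omega\le1/3$. So the first term is at most $\pi_0(\mathbf x)$, and both depend only on $j$. Add independent Poisson numbers of uniform words of each length to make up the difference. The resulting means are $\pi_0$ without a clique, and $\widetilde\pi_A$ when $u$ belongs to the clique.

*Step 5: deciding planted clique.* For every vertex $u$, generate words in this way, convert them to samples, and run the amplified test. Report a clique if any run rejects $H_0$.

This takes polynomial time. Words longer than $\log^2k$ occur with probability $k^{-\omega(1)}$, and all Poisson means are polynomially bounded. Each run can therefore be implemented within total variation $k^{-2}$.

Without a clique, each run rejects with probability $O(k^{-2})$, so the total error is $o(1)$. With a clique, condition on its vertex set and consider the run for its first vertex. By (21) and Pinsker's inequality, the words are within total variation $o(1)$ of those from the alternative in Step 1. That run rejects with probability $1-o(1)$. This contradicts the conjecture. ∎

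### 4.6 Proof of Theorem 4

Use the priors of Section 4.4 with $a=\lfloor\sqrt k\rfloor$. Their construction and Lemma 4 apply because $1<\nu<\mu$. Since $\nu<(2\mu+2-b)/3$, we can choose $b'$ and $c>0$ so that $\sigma\le k^{-2c}$ in (15). Let $D=\lfloor k^c\rfloor$.

The fingerprint is linear in the word counts, so it suffices to treat polynomials of degree at most $D$ in those counts. Let $\mathcal L^{\le D}$ be the orthogonal projection of $\mathsf E_A\mathcal L_A$ onto the closure of these polynomials under the null. By Cauchy–Schwarz,
$$|\mathsf E_1f-\mathsf E_0f|^2\le\big(\mathsf E_0(\mathcal L^{\le D})^2-1\big){\rm Var}_0f.$$

The likelihood ratio of ${\rm Poi}(\lambda')$ to ${\rm Poi}(\lambda)$ has coefficient $(\lambda'-\lambda)^j/\sqrt{j!\lambda^j}$ on the $j$-th orthonormal Charlier polynomial. Taking products over words and applying the multinomial theorem gives
$$\mathsf E_0(\mathcal L^{\le D})^2-1=\sum_{j=1}^D\frac{\mathsf E\,\mathcal K(A,A')^j}{j!}.$$

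The overlap $J=|A\cap A'|$ is hypergeometric with mean at most one. Its moment generating function is bounded by that of the corresponding binomial [22], so $\mathsf Ee^{|\Delta|}\le\mathsf Ee^{J+1}\le e^3$. For $j\le D$ and large $k$, we have $j\sigma\le1/2$. Also $\Delta^{2j}\le4^j(2j)!\,e^{|\Delta|/2}$. Lemma 4 now gives
$$\frac{\mathsf E\mathcal K^j}{j!}\le(8\sigma)^j\frac{(2j)!}{j!}\,\mathsf Ee^{|\Delta|}\le e^3(16\sigma D)^j.$$
Since $\sigma D\to0$, the sum over $1\le j\le D$ tends to zero. ∎

## References

[1] H. Kim, W. Gao, S. Kannan, S. Oh and P. Viswanath, "Discovering potential correlations via hypercontractivity," arXiv:1709.04024, 2017.

[2] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Annals of Probability*, 1976.

[3] V. Anantharam, A. Gohari, S. Kamath and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

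[4] T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld and P. White, "Testing random variables for independence and identity," *FOCS*, 2001.

[5] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," *FOCS*, 2016.

[6] J. Seyfried, S. Sen and M. Tomamichel, "Testing (conditional) mutual information," *COLT*, 2025; arXiv:2506.03894.

[7] P. Svetlichnyy, "Quantum and classical independence testing in Hellinger distance and mutual information," arXiv:2612.33670, 2026.

[8] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[9] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Annals of Statistics*, 2015.

[10] B. Hajek, Y. Wu and J. Xu, "Computational lower bounds for community detection on random graphs," *COLT*, 2015.

[11] M. Brennan, G. Bresler and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

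[12] N. Alon, A. Andoni, T. Kaufman, K. Matulef, R. Rubinfeld and N. Xie, "Testing $k$-wise and almost $k$-wise independence," *STOC*, 2007.

[13] Y. Song, C. E. Priebe and M. Tang, "Independence testing for inhomogeneous random graphs," arXiv:2304.09132, 2023.

[14] D. Kunisky, "Hypothesis testing with low-degree polynomials in the Morris class of exponential families," *COLT*, 2021.

[15] A. Dhawan, C. Mao and A. S. Wein, "Detection of dense subhypergraphs by low-degree polynomials," *Random Structures & Algorithms*, 2025.

[16] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," *SODA*, 2014.

[17] C. Butucea and Y. I. Ingster, "Detection of a sparse submatrix of a high-dimensional noisy matrix," *Bernoulli*, 2013.

[18] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, 2006.

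[19] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan, "Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph," *STOC*, 2010.

[20] B. Bukh and D. Conlon, "Rational exponents in extremal graph theory," *Journal of the European Mathematical Society*, 2018.

[21] O. Janzer, B. Sudakov and I. Tomon, "Small subgraphs with large average degree," *Combinatorica*, 2024.

[22] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 1963.
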